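# Optimal Investment with Mutual Herd Behaviour: Emergence of a Leading Expert over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents on a strongly connected directed network who invest in a market with constant coefficients. Each agent balances expected utility against the average deviation from the neighbours' decisions. Earlier solutions of this model use deterministic decisions and lead to a compromise. We admit all square-integrable adapted decisions and prove that the open-loop Nash equilibrium exists and is unique when absolute risk aversions are bounded above and away from zero. Our main result is that a leading expert emerges as the horizon grows. For exponential utilities and equal nonnegative initial wealth, all agents end up holding the Merton portfolio of the least risk-averse agent, with probability tending to one and an exponentially small error. This holds for every such network and all positive herd coefficients. With zero initial wealth and unequal risk aversions, the onset is delayed by an explicit fraction of the horizon exactly when the decay rate is below a threshold. Above the threshold, the network invests like one representative agent, also for non-exponential utilities. If, in addition, the initial wealth is zero and the risk aversions have limits at ±∞, we obtain a limiting rational decision decomposition whose investment opinion is a Gaussian distribution function.

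## 1 Introduction

Investors who observe one another tend to hold similar portfolios [1]. A basic question about this herd behaviour is whose preferences the common portfolio expresses. In linear models of social influence, the answer is an average with weights determined by the network [2, 3].

Optimal investment theory [4] allows the question to be posed for optimizing agents. The work in [5] studied dynamic interaction through relative wealth, and the work in [6] studied imitation in a static mean–variance problem. Wang and Zhao [7] added the average deviation from a given leading expert to the Merton problem. They wrote the follower's decision as a convex combination of two rational decisions and called the weight the investment opinion. They later considered networks [8] and regulation [9]. On the uniform complete network, they found that infinitely strong influence produces the rational decision of an agent with averaged risk aversion [8]. These solutions treat terminal wealth as Gaussian, which amounts to using deterministic decisions. The agents therefore cannot react to their gains and losses.

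In this paper, we solve the network game over adapted decisions and find that the compromise does not survive a long horizon. For exponential utilities and equal nonnegative initial wealth, the least risk-averse agent becomes the leading expert of the whole strongly connected network, however small that agent's weight in it. For unequal positive initial wealth, the leader is the agent with the smallest initial relative risk aversion. Theorem 4 proves these statements and locates the onset of herding to first order in the horizon.

The closest result known to us is [10, Example 2.21]. There, a manager who maximizes a weighted sum of power utilities over a long horizon serves the least risk-averse client. As in the theory of syndicates [11], a joint decision is imposed from the outset. Our agents act non-cooperatively with fixed finite herd coefficients, so we must determine whether a joint decision arises at all, and when.

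The main difficulty is that current decisions depend on rare future states in which marginal utility is large and imitation is relatively weak. We control these states with a conservation law for the marginal utilities and an inequality valid at every stopping time. We also use weighted monotonicity for games [12, 13], the martingale method [14], the monotonicity argument for forward–backward equations [15], and a resampling of the Brownian path in the spirit of [16].

Section 2 states the game and Section 3 solves it. Section 4 analyzes long horizons, Section 5 gives a numerical example, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 The Traditional Merton Problem

Let $W$ be an $m$-dimensional Brownian motion on $[0,T]$ with its augmented filtration. The market has interest rate $r>0$, excess return vector $v\ne0$, and invertible volatility matrix $\sigma$. If agent $i$ holds the amounts $P_i(t)\in\mathbb R^m$ in the risky assets, the wealth satisfies

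$$dX_i=(rX_i+v^\top P_i)\,dt+P_i^\top\sigma\,dW,\qquad X_i(0)=x_i\ge0.$$

The admissible set $\mathcal U$ consists of all progressively measurable $P$ with $\mathbb E\int_0^T|P|^2dt<\infty$. The utility $\phi_i\in C^2(\mathbb R)$ has $\phi_i'>0$ and, for some $K\ge1$,

$$1/K\le A_i:=-\phi_i''/\phi_i'\le K.\tag{1}$$

We normalize $\phi_i(+\infty)=0$, so that $\phi_i'/K\le-\phi_i\le K\phi_i'$.

For the Constant Absolute Risk Aversion (CARA) utility $\phi_i(x)=-e^{-\alpha_ix}/\alpha_i$, the maximizer of $\mathbb E\phi_i(X_i(T))$ is the *rational decision* [4]

$$\bar P_i(t)=\alpha_i^{-1}e^{r(t-T)}(\sigma\sigma^\top)^{-1}v.$$

### 2.2 Optimal Investment with Mutual Herd Behaviour

There are $n\ge2$ agents. The influence matrix $(w_{ij})$ is row-stochastic and irreducible, i.e., the network is strongly connected. Its stationary distribution is $\pi$. Following [7], the *average deviation* with decay rate $\rho\ge0$ is

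$$D[P\Vert P']=\frac12\int_0^Te^{\rho r(T-t)}|P(t)-P'(t)|^2dt.$$

**Problem 1.** Given herd coefficients $\theta_i>0$, find $(P_1,\dots,P_n)\in\mathcal U^n$ such that each $P_i$ maximizes

$$\mathbb E\phi_i(X_i(T))-\theta_i\,\mathbb E D\Big[P_i\,\Big\Vert\sum_jw_{ij}P_j\Big]$$

over $\mathcal U$, with the other agents' decision processes held fixed.

A solution is an open-loop Nash equilibrium. For CARA utilities and $\rho=2$, the objective is that of [8]. We take $w_{ii}=0$, since a self-weight can be removed by renormalizing row $i$ and multiplying $\theta_i$ by $(1-w_{ii})^2$.

## 3 Solution to the Optimal Investment Problem

Put $\lambda=\sigma^{-1}v$, $\Lambda=|\lambda|^2$ and $\xi(t)=e^{-\lambda^\top W(t)-\Lambda t/2}$. Under $d\mathbb Q=\xi(T)d\mathbb P$, the process $B(t)=W(t)+\lambda t$ is a Brownian motion. Conditional expectations are written $\mathbb E_t$ and $\mathbb E^{\mathbb Q}_t$. The constants $c,C>0$ may change from line to line but never depend on $T$.

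We use the normalized decisions and gains

$$p_i(t)=e^{r(T-t)}\sigma^\top P_i(t),\qquad G_i(t)=\int_0^tp_i^\top dB.$$

Then $X_i(T)=x_ie^{rT}+G_i(T)$, and the rational decision becomes $\bar p_i=\lambda/\alpha_i$. Each $G_i$ is a $\mathbb Q$-martingale, since $\mathbb E^{\mathbb Q}(\int_0^T|p_i|^2dt)^{1/2}<\infty$.

Let $\varrho=2-\rho$, $k(t)=e^{-\varrho r(T-t)}$, $\omega_i=\pi_i/\theta_i$, and $\operatorname{osc}(p)=\max_{i,j}|p_i-p_j|$. Define

$$(Lp)_i=\pi_i(\sigma^\top\sigma)^{-1}\Big(p_i-\sum_jw_{ij}p_j\Big),\qquad\langle Lp,\psi\rangle=\sum_i\psi_i^\top(Lp)_i.$$

We have $|Lp|\le C\operatorname{osc}(p)$. Stationarity of $\pi$ and irreducibility give

$$\sum_i(Lp)_i=0,\qquad\langle Lp,p\rangle=\frac12\sum_{i,j}\pi_iw_{ij}|\sigma^{-\top}(p_i-p_j)|^2\ge c\operatorname{osc}(p)^2.\tag{2}$$

For $z\in\mathbb R$ and $g\in\mathbb R^n$, put

$$h_i(z)=\log\big[\omega_i\phi_i'(x_ie^{rT}+z)\big],\qquad\Psi(g)=\log\sum_ie^{h_i(g_i)}.$$

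Let $\Gamma=\Gamma(g,l)$ be the unique solution of $\Psi(g+\Gamma\mathbf 1)=l$, and let $\gamma=-\partial_l\Gamma$. Then

$$\frac1{\gamma(g,l)}=\sum_ie^{h_i(g_i+\Gamma)-l}A_i(x_ie^{rT}+g_i+\Gamma).\tag{3}$$

The weights in (3) sum to one, so $\gamma\in[1/K,K]$. The function $\Gamma$ decreases in each $g_i$ and satisfies $\Gamma(g+z\mathbf 1,l)=\Gamma(g,l)-z$. It is therefore $1$-Lipschitz in $g$ for the maximum norm. Since $\Gamma(g,\Psi(g))=0$, comparing $g$ with $g'+(g_i-g_i')\mathbf 1$ gives

$$|g_i-g_i'-\Gamma(g',l)|\le\operatorname{osc}(g-g')+K|\Psi(g)-l|.\tag{4}$$

**Theorem 1.** *Problem 1 has a unique solution. The martingales $Y_i(t)=\omega_i\mathbb E_t\phi_i'(X_i(T))$ are square integrable, and*

$$dY_i=\big(k(Lp)_i-\lambda Y_i\big)^\top dW,\qquad M(t):=\sum_iY_i(t)=M(0)\xi(t).\tag{5}$$

*Proof.* For $\zeta\in L^2(\mathbb P)$, the linear backward equation $dG=\psi^\top(\lambda\,dt+dW)$, $G(T)=\zeta$, has a unique square-integrable solution [17], and $G(0)=\mathbb E^{\mathbb Q}\zeta$. Hence $\psi\mapsto\int_0^T\psi^\top dB$ is an isomorphism from $\mathcal U$ onto $H=\{\zeta\in L^2(\mathbb P):\mathbb E^{\mathbb Q}\zeta=0\}$. Define

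$$F(p)=-\sum_i\omega_i\mathbb E\phi_i(X_i(T)),\qquad\mathcal E(p,\psi)=\mathbb E\int_0^Tk\langle Lp,\psi\rangle dt.$$

The functional $F$ is nonnegative, strictly convex on its domain, and lower semicontinuous by Fatou's lemma. Each agent minimizes one term of $F$ plus a convex quadratic. Thus $p$ is an equilibrium if and only if $F(p)<\infty$ and

$$F(p')-F(p)+\mathcal E(p,p'-p)\ge0\quad\text{for all }p'\in\mathcal U^n.\tag{6}$$

If $p$ and $p'$ both solve (6), test each against their midpoint and add. By (2) and strict convexity, $p=p'$.

For existence, let $\mathcal V=\{p\in\mathcal U^n:\sum_ip_i=0\}$. Given $p\in\mathcal V$, choose the unique $l\in\mathbb R$ for which $\zeta=\Gamma(G(T),l+\log\xi(T))$ belongs to $H$, and let $\psi(p)$ be its integrand. The Lipschitz bounds on $\Gamma$ and the bound $\gamma\ge1/K$ make $\psi(p)$ continuous in $p$. Moreover,

$$\sum_i\omega_i\phi_i'(X_i(T)+\zeta)=e^l\xi(T).$$

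By concavity of the utilities, $\psi(p)$ minimizes $\psi\mapsto F(p+\psi\mathbf 1)$. The minimum $\bar F(p)$ is therefore finite, convex and lower semicontinuous.

We use the Lions–Stampacchia theorem [18, Ch. I, Theorem 4.1]. It states that an inequality of the form (6) on a Hilbert space has a solution if the bilinear form is bounded and coercive and the functional is proper, convex and lower semicontinuous. Symmetry is not required. By (2), it applies to $(\mathcal V,\mathcal E,\bar F)$ and gives some $p\in\mathcal V$. Adding a common decision to either argument leaves $\mathcal E$ unchanged, so $p+\psi(p)\mathbf 1$ solves (6).

Now let $p$ be the equilibrium, and perturb $p_i$ in a direction $\psi$ whose gain $\zeta$ is bounded. Assumption (1) justifies differentiation and gives

$$\mathbb E[Y_i(T)\zeta]=\mathbb E\int_0^Tk\,\psi^\top(Lp)_i\,dt.$$

The right side equals $\mathbb E[N_i\zeta]$ on $H$ for some $N_i\in L^2$. Hence $Y_i(T)-N_i$ is a multiple of $\xi(T)$. It follows that $Y_i(T)\in L^2$ and that the identity holds for all $\psi\in\mathcal U$.

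If $dY_i=\beta_i^\top dW$, the left side equals $\mathbb E\int_0^T\psi^\top(\beta_i+\lambda Y_i)dt$. This proves the first equation in (5). Summing over $i$ and using (2) proves the second. ∎

The second equation in (5) is a conservation law: the weighted sum of the marginal utilities is proportional to the state-price density. We call $q_i=Y_i/M$ the *share* of agent $i$. The shares are positive $\mathbb Q$-martingales that sum to one. Define

$$\ell(t)=\log M(t)+\tfrac12\Lambda(T-t),\qquad R=M/k,\qquad\nu=\varrho r-\tfrac12\Lambda.$$

Then (5) gives

$$\ell(t)=\ell(0)-\lambda^\top B(t),\qquad R(t)=e^{\ell(t)+\nu(T-t)},\qquad dq_i=R^{-1}(Lp)_i^\top dB.\tag{7}$$

By (5) and Bayes' rule, for every stopping time $\tau\le T$ and every $\psi\in\mathcal U^n$,

$$\mathbb E^{\mathbb Q}_\tau\int_\tau^T\frac{\langle Lp,\psi\rangle}R\,dt=\mathbb E^{\mathbb Q}_\tau\sum_iq_i(T)\int_\tau^T\psi_i^\top dB.\tag{8}$$

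## 4 Impact of Herd Behaviour on the Equilibrium Decisions

From now on, $T$ is large and all other parameters are fixed. We distinguish two cases for the initial wealth:

- **(W0)** $x_i=0$ for all $i$, as in the experiments of [7];
- **(W+)** $x_i>0$ for all $i$, as in the experiments of [8].

Neither is assumed unless stated. Define the *onset fraction*

$$u^*=0\ \text{ under (W+)},\qquad u^*=\frac{\nu^+}{\nu^++\Lambda}\ \text{ otherwise}.$$

The condition $\nu<0$ is equivalent to $\rho>\rho^*:=2-\Lambda/(2r)$.

### 4.1 Estimates for the Equilibrium

Let $I_i$ be the inverse of $h_i$, and put

$$d_i(t)=G_i(t)-\mathbb E^{\mathbb Q}_tI_i(\ell(T)).$$

Since $h_i(G_i(T))=\ell(T)+\log q_i(T)$, we have $0\le d_i(T)\le K\log(1/q_i(T))$. Thus $d_i$ is a nonnegative $\mathbb Q$-martingale.

**Lemma 1.** *For every stopping time $\tau\le T$,*

$$\sum_iq_i(\tau)d_i(\tau)+\mathbb E^{\mathbb Q}_\tau\int_\tau^T\frac{\operatorname{osc}(p)^2}R\,dt\le C(1+\sqrt{T-\tau}).\tag{9}$$

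*Almost surely, for all $t\le T$,*

$$|\Psi(G(t))-\ell(t)|\le C(1+\sqrt{T-t})\,1_{\{t<T\}}.\tag{10}$$

*Proof.* Take $\psi=p$ in (8) and write

$$G_i(T)-G_i(\tau)=d_i(T)-d_i(\tau)+\big[I_i(\ell(T))-\mathbb E^{\mathbb Q}_\tau I_i(\ell(T))\big].$$

We have $q_i(T)d_i(T)\le K/e$ and $\mathbb E^{\mathbb Q}_\tau[q_i(T)d_i(\tau)]=q_i(\tau)d_i(\tau)$. Since $I_i$ is $K$-Lipschitz, the bracket has conditional $L^1$ norm at most $K\sqrt{\Lambda(T-\tau)}$. Together with (2), this proves (9).

In particular, $0\le\min_id_i(t)\le C(1+\sqrt{T-t})$. Replacing $\mathbb E^{\mathbb Q}_tI_i(\ell(T))$ by $I_i(\ell(t))$ costs at most $C\sqrt{T-t}$. Hence

$$\big|\max_ih_i(G_i(t))-\ell(t)\big|\le C(1+\sqrt{T-t}).$$

The maximum differs from $\Psi(G(t))$ by at most $\log n$. Finally, $\Psi(G(T))=\ell(T)$ by definition. Path continuity gives (10) for all $t$ simultaneously. ∎

At $t=0$, (10) gives $|\ell(0)-\Psi(0)|\le C\sqrt T$. Therefore

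$$\ell(0)\le C\sqrt T\ \text{ always},\qquad\ell(0)\le-ce^{rT}\ \text{ under (W+)}.\tag{11}$$

For stopping times $\tau\le\tau'\le T$ and $\eta>0$, (7) and (9) also give

$$\mathbb E^{\mathbb Q}_\tau\operatorname{osc}\big(G(\tau')-G(\tau)\big)^2\le C\eta\sqrt T\quad\text{if }R\le\eta\text{ on }[\tau,\tau'),\tag{12}$$

$$\mathbb E^{\mathbb Q}_\tau|q(\tau')-q(\tau)|^2\le C\eta^{-1}\sqrt T\quad\text{if }R\ge\eta\text{ on }[\tau,\tau'),\tag{13}$$

$$\mathbb E_\tau\int_\tau^Tk\operatorname{osc}(p)^2dt\le C\sqrt T\,M(\tau).\tag{14}$$

Thus differences in gains hardly move while $R$ is small, and shares hardly move while $R$ is large.

For deterministic $s\le t$, define

$$p^s(t)=\lambda\,\mathbb E^{\mathbb Q}_t\gamma(G(s),\ell(T)),\qquad\Delta_i^s(t)=G_i(t)-G_i(s)-\mathbb E^{\mathbb Q}_t\Gamma(G(s),\ell(T)).$$

By Itô's formula, $\Delta_i^s$ is a $\mathbb Q$-martingale with $d\Delta_i^s=(p_i-p^s)^\top dB$. All hitting times below are capped at $T$.

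**Lemma 2.** *Let $\tau$ be the first time from $t$ on at which $R\ge\eta$. Then*

$$|\Delta_i^s(t)|\le\operatorname{osc}(G(t)-G(s))+C\eta^{1/2}T^{1/4}+C\,\mathbb E^{\mathbb Q}_t\big[(1+\sqrt{T-\tau})1_{\{\tau<T\}}\big].$$

*Proof.* The difference between $\mathbb E^{\mathbb Q}_\tau\Gamma(G(s),\ell(T))$ and $\Gamma(G(s),\ell(\tau))$ is at most $C\sqrt{T-\tau}$. By (4) and (10),

$$|\Delta_i^s(\tau)|\le\operatorname{osc}(G(\tau)-G(s))+C(1+\sqrt{T-\tau})1_{\{\tau<T\}}.$$

Take $\mathbb E^{\mathbb Q}_t$ and use (12). ∎

**Lemma 3.** *Let $u\in(u^*,1)$; under (W+), $u=0$ is also allowed. Let $s=uT$; if $\nu<0$ or (W+) holds, $s=0$ is also allowed. With $\mathbb P$-probability at least $1-e^{-cT}$,*

$$\sup_{uT\le t\le T}|\Delta_i^s(t)|+\int_{uT}^T|p_i-p^s|^2dt\le e^{-cT}.$$

*Proof.* We have

$$\ell(t)+\nu^+(T-t)=\ell(0)+\nu^+T-(\nu^++\Lambda)t-\lambda^\top W(t).$$

By (11), there is $\delta>0$ such that, with probability at least $1-e^{-cT}$,

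$$\ell(t)+\nu^+(T-t)\le-2\delta T\quad\text{for all }t\in[uT,T].\tag{15}$$

Since $k\ge\min(k(s),1)$ on $[s,T]$, (14), Doob's inequality and Cauchy–Schwarz give

$$\mathbb E_s\sup_{t\ge s}\operatorname{osc}(G(t)-G(s))^2\le CT^{3/2}\max(R(s),M(s)).\tag{16}$$

For $s=uT$, the right side is exponentially small on the event (15). For $s=0$, it is exponentially small by (11).

Apply Lemma 2 with $\eta=e^{-\delta T}$. When the inequality in (15) holds at $t$, the event $\tau<T$ requires $\ell$ to rise by $\delta T$ after $t$. This has conditional $\mathbb Q$-probability at most $e^{-cT}$. Using rational $t$ and continuity, we obtain $\sup_{t\ge uT}|\Delta_i^s(t)|\le\varepsilon:=e^{-cT}$ outside an event of exponentially small probability.

Let $\chi$ be the first time from $uT$ on at which $|\Delta_i^s|>\varepsilon$, and put $V=\int_{uT}^\chi|p_i-p^s|^2dt$. Itô's formula for $(\Delta_i^s)^2$ under $\mathbb P$ gives

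$$\mathbb EV\le\varepsilon^2+2\varepsilon\sqrt{\Lambda T\,\mathbb EV}.$$

Thus $\mathbb EV\le CT\varepsilon^2$, and Markov's inequality completes the proof. ∎

### 4.2 Rational Decision Decomposition and Investment Opinion

We first show that, for decay rates above $\rho^*$ or positive initial wealth, the network acts as one investor during the whole period.

**Theorem 2.** *Assume $\rho>\rho^*$ or (W+). There is a number $z_T=O(T^{1/4})$ such that $p^0$ solves the single-agent problem*

$$\sup_{\psi\in\mathcal U}\ \mathbb E\sum_i\frac{\pi_i}{\theta_i}\,\phi_i\Big(x_ie^{rT}+z_T+\int_0^T\psi^\top dB\Big).$$

*With probability at least $1-e^{-c\sqrt T}$, for all $i$ and all $0\le t_1<t_2\le T$,*

$$\int_{t_1}^{t_2}|p_i-p^0|^2dt\le C\,\frac{t_2-t_1}{\sqrt T}+e^{-cT}.$$

*Proof.* Put $z_T=\mathbb E^{\mathbb Q}\Gamma(0,\ell(T))=-\Delta_i^0(0)$. Then $z_T+\int_0^T(p^0)^\top dB=\Gamma(0,\ell(T))$. The weighted marginal utility of this payoff is $M(0)\xi(T)$, so $p^0$ is optimal by concavity.

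Under (W+), the remaining claims follow from Lemma 3 with $u=0$. Assume therefore $\nu<0$. By Lemma 3, it suffices to bound $z_T$ and to treat $[0,\epsilon T]$ for one small $\epsilon>0$.

*Step 1: the size of the error.* Take $\eta=1$ in Lemma 2. Then $|\nu|(T-\tau)\le\sup_{[t,T]}\ell^+$, so

$$|\Delta_i^0(t)|\le\operatorname{osc}(G(t))+C\big(\sqrt T+\ell(t)^+\big)^{1/2}.\tag{17}$$

At $t=0$, this gives $z_T=O(T^{1/4})$.

*Step 2: the error is nearly a function of the current Brownian position.* Let $s=\epsilon_0T$. By (16) at time zero, for small $\epsilon_0$ there is $c_1>0$ with

$$\mathbb E^{\mathbb Q}\operatorname{osc}(G(s))\le e^{\Lambda s/2}\big(\mathbb E\operatorname{osc}(G(s))^2\big)^{1/2}\le e^{-c_1T}.\tag{18}$$

On an enlarged space, construct a Brownian motion $\tilde W$ by replacing the bridge of $W$ on $[0,s]$ with an independent bridge. Thus $\tilde W=W$ on $[s,T]$. Let tildes denote the equilibrium evaluated along $\tilde W$.

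On $[s,T]$, both copies have the same $M$, $\ell$ and $R$. They satisfy (5) with the same Brownian increments, so both satisfy (8) in the joint filtration. Subtract these two identities with $\psi=p-\tilde p$, and write $\hat G=G-\tilde G$:

$$\mathbb E^{\mathbb Q}\int_s^T\frac{\langle L\psi,\psi\rangle}R\,dt=\mathbb E^{\mathbb Q}\sum_i\big(q_i(T)-\tilde q_i(T)\big)\big(\hat G_i(T)-\hat G_i(s)\big).$$

Each product $(q_i(T)-\tilde q_i(T))\hat G_i(T)$ is nonpositive because $h_i$ is decreasing. The remaining sum is at most $\operatorname{osc}(\hat G(s))$ because $q$ and $\tilde q$ are probability vectors. By (2) and (18),

$$\mathbb E^{\mathbb Q}\int_s^T\operatorname{osc}(\psi)^2R^{-1}dt\le Ce^{-c_1T}.$$

Let $\tau$ be the first time from $s$ on at which $R\ge e^{c_1T/2}$. Then $\mathbb E^{\mathbb Q}\operatorname{osc}(\hat G(\tau))\le e^{-cT}$. Also $\mathbb Q(\tau<T)\le e^{-cT}$, by (11) and $R\le e^\ell$. Equations (4) and (10) give

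$$|\hat G_i(\tau)|\le\operatorname{osc}(\hat G(\tau))+C\sqrt T\,1_{\{\tau<T\}}.$$

Optional stopping now yields $\mathbb E^{\mathbb Q}|\hat G_i(s)|\le e^{-cT}$.

Given $B(s)$, the variables $G_i(s)$ and $\tilde G_i(s)$ are independent and identically distributed under $\mathbb Q$. Moreover, $G_i(s)-\Delta_i^0(s)$ is a function of $B(s)$. Hence

$$\mathbb E^{\mathbb Q}\big|\Delta_i^0(s)-\mathbb E^{\mathbb Q}[\Delta_i^0(s)\mid B(s)]\big|\le e^{-cT}.$$

Truncate this conditional expectation at plus or minus the last term of (17). Using (18), we obtain

$$\Delta_i^0(s)=f(B(s))+N,\qquad|f(B(s))|\le C\big(\sqrt T+\ell(s)^+\big)^{1/2},\qquad\mathbb E^{\mathbb Q}|N|\le e^{-c_2T}.$$

*Step 3: Gaussian smoothing.* On $[0,s/2]$, write $p_i-p^0=\beta+\beta'$, where $\beta$ and $\beta'$ are the integrands of $\mathbb E^{\mathbb Q}_tf(B(s))$ and $\mathbb E^{\mathbb Q}_tN$. Differentiating the Gaussian kernel gives

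$$|\beta(t)|=\frac{\big|\mathbb E^{\mathbb Q}_t[f(B(s))(B(s)-B(t))]\big|}{s-t}\le CT^{-1/2}\big(\sqrt T+\ell(t)^+\big)^{1/2}.$$

Under $\mathbb P$, the process $\ell$ has drift $-\Lambda$ and variance rate $\Lambda$. Thus $\sup\ell\le\ell(0)+\sqrt T$ with probability at least $1-e^{-2\sqrt T}$. On that event, $|\beta|\le CT^{-1/4}$.

Stopping $\mathbb E^{\mathbb Q}_tN$ when its modulus reaches $z$ gives

$$\mathbb Q\Big(\int_0^{s/2}|\beta'|^2dt>z^2\Big)\le\frac{2\,\mathbb E^{\mathbb Q}|N|}z.$$

Take $z=e^{-c_2T/2}$. Every event $E$ determined by time $\epsilon T$ satisfies $\mathbb P(E)\le e^{\Lambda\epsilon T/2}\mathbb Q(E)^{1/2}$. For small $\epsilon\le\epsilon_0/2$, therefore, $\int_0^{\epsilon T}|\beta'|^2dt\le e^{-cT}$ with $\mathbb P$-probability at least $1-e^{-cT}$. ∎

The network still enters $p^0$ through the weights $\pi_i/\theta_i$. For zero initial wealth, the next theorem removes this dependence. Let $\mathcal N$ be a standard normal variable with distribution function $\Phi$.

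**Theorem 3.** *Assume (W0), $\rho>\rho^*$, and that the limits $A_i(\pm\infty)$ exist. Put $a=\min_iA_i(+\infty)$ and $b=\max_iA_i(-\infty)$. Let $y^*$ be the unique root of*

$$b\,\mathbb E(y+\mathcal N)^+=a\,\mathbb E(y+\mathcal N)^-,\tag{19}$$

*and define $Z(t)=\Phi\big(y^*+t\sqrt{\Lambda/T}\big)$. For every $i$, in probability as $T\to\infty$,*

$$\sup_{0\le s\le T-1}\int_s^{s+1}\Big|p_i(t)-Z(t)\frac\lambda a-[1-Z(t)]\frac\lambda b\Big|^2dt\to0.$$

*Proof.* The difference of the two sides of (19) increases strictly from $-\infty$ to $+\infty$, so the root is unique.

Under (W0), $\Gamma(0,\cdot)$ does not depend on $T$, and $h_i(z)/z\to-A_i(\pm\infty)$ as $z\to\pm\infty$. By (3), $\gamma(0,l)$ tends to $1/a$ as $l\to-\infty$ and to $1/b$ as $l\to+\infty$. Consequently,

$$\Gamma(0,-\sqrt{\Lambda T}\,y)/\sqrt{\Lambda T}\to y^+/a-y^-/b$$

locally uniformly, with a uniform linear bound. The numbers $y_T=-\ell(0)/\sqrt{\Lambda T}$ are bounded by (10), and

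$$\mathbb E\,\Gamma\big(0,-\sqrt{\Lambda T}(y_T+\mathcal N)\big)=z_T=o(\sqrt T).$$

Every limit point of $y_T$ thus solves (19), so $y_T\to y^*$.

Given the information at time $t$, the variable $-\ell(T)/\sqrt{\Lambda T}$ is normal under $\mathbb Q$, with variance $1-t/T$ and mean

$$y_T+t\sqrt{\Lambda/T}+\lambda^\top W(t)/\sqrt{\Lambda T}.$$

Fix $\kappa>0$. Uniformly for $t\le\kappa\sqrt T$, the variance tends to one and the last term tends to zero in probability. On this interval, $\mathbb E^{\mathbb Q}_t\gamma(0,\ell(T))-Z/a-(1-Z)/b$ therefore tends to zero uniformly in probability.

With probability tending to one, the mean exceeds $y_T+\kappa\sqrt\Lambda/2$ for all $t\ge\kappa\sqrt T$. For large $\kappa$, both $\mathbb E^{\mathbb Q}_t\gamma(0,\ell(T))$ and $Z/a+(1-Z)/b$ are then arbitrarily close to $1/a$. Theorem 2 transfers the conclusion from $p^0$ to $p_i$. ∎

For CARA agents, Theorem 3 is a rational decision decomposition in the sense of [7]. It involves only the least and the most risk-averse agents. The investment opinion $Z$ does not depend on the network, the herd coefficients or the intermediate agents, and it rises to one on the time scale $\sqrt T$.

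### 4.3 Parameters' Influence on the Emergence of the Leading Expert

We now take CARA utilities and an arbitrary decay rate. Put $a=\min_i\alpha_i$ and $b=\max_i\alpha_i$. Under (W0),

$$\alpha_id_i(t)=\alpha_iG_i(t)+\ell(t)-\log\omega_i,\qquad q_i(T)=e^{-\alpha_id_i(T)}.\tag{20}$$

When $\nu\ge0$, the process $R$ need not be small initially, and the agents' gains may separate before herding begins. The next lemma lets us follow the extreme agents through this phase.

**Lemma 4.** *Assume (W0) and $\nu\ge0$. Then $\sum_{i:\alpha_i=a}q_i(0)\ge c$. If $\nu>0$, also $\sum_{i:\alpha_i=b}q_i(0)\ge c$.*

*Proof.* Put $S=\sqrt T$ if $\nu>0$, and $S=T/2$ if $\nu=0$. We first show that

$$d_i(0)\le C\sqrt S\quad\text{for all }i.\tag{21}$$

By (20), it suffices to prove this for one agent. For $\nu=0$, it follows from (11).

For $\nu>0$, choose $j$ with $q_j(0)\ge1/n$. Let $\tau$ be the first time at which $R\le T^2$ or $q_j\le1/(2n)$. By (13), the second condition holds at $\tau$ with $\mathbb Q$-probability at most $CT^{-3/2}$. Otherwise, $\nu(T-\tau)\le2\log T+\sup|\ell|$. Since $|\ell(0)|\le C\sqrt T$, we get $\mathbb E^{\mathbb Q}\sqrt{T-\tau}\le CT^{1/4}$. As $q_j(\tau)\ge1/(2n)$, (9) gives $d_j(0)=\mathbb E^{\mathbb Q}d_j(\tau)\le CT^{1/4}$. This proves (21).

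Fix $i$ with $\alpha_i=a$, put $t_0=T-S$, and define

$$E_0=\big\{\ell(t_0)+\nu S\le-2\sqrt T,\ \ d_i(t_0)\le\kappa_0\sqrt S\big\},$$

$$E_1=\Big\{\sup_{t\ge t_0}\ell(t)-\ell(t_0)\le\sqrt T,\ \ \ell(T)-\ell(t_0)\le-\kappa_1\sqrt S\Big\}.$$

The first condition in $E_0$ has $\mathbb Q$-probability bounded below, since $\ell(0)+\nu S\le C\sqrt T$ and $t_0\ge T/2$. By (21) and Markov's inequality, $\mathbb Q(E_0)\ge c$ for a large fixed $\kappa_0$. The event $E_1$ is independent of $E_0$. By Brownian scaling, its probability is bounded below for each fixed $\kappa_1$.

On $E_0\cap E_1$, we have $R\le e^{-\sqrt T}$ throughout $[t_0,T]$. By (12), $\operatorname{osc}(G(T)-G(t_0))\le1$ there, except on a set of $\mathbb Q$-probability $o(1)$. Outside that set, (20) gives, for $\alpha_j>a$,

$$d_j(T)\ge d_j(T)-d_i(T)\ge-\kappa_0\sqrt S-1+\Big(\frac1a-\frac1{\alpha_j}\Big)\kappa_1\sqrt S.$$

For large fixed $\kappa_1$, this tends to infinity, so $q_j(T)$ tends to zero uniformly. The agents with $\alpha_i=a$ therefore have total terminal share at least $1/2$ with $\mathbb Q$-probability bounded below. Since $q(0)=\mathbb E^{\mathbb Q}q(T)$, the first claim follows.

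For the second claim, take $\alpha_i=b$ and replace the last condition in $E_1$ by $\ell(T)-\ell(t_0)\ge\kappa_1\sqrt S$. The probability of $E_1$ remains bounded below because $S=o(T)$. The same estimate holds for $\alpha_j<b$ with the coefficient $1/\alpha_j-1/b$. ∎

We can now prove the main result.

**Theorem 4.** *Assume CARA utilities and either (W0) or (W+). Let the strongly connected network, the herd coefficients $\theta_i>0$ and the decay rate $\rho\ge0$ be arbitrary. Let agent $i^*$ minimize $\alpha_ix_i$, with ties broken by the smallest $\alpha_i$.*

*(i) For each $u\in(u^*,1)$ there is $c>0$ such that, with probability tending to one as $T\to\infty$,*

$$\int_{uT}^T|p_i(t)-\bar p_{i^*}|^2dt\le e^{-cT}\quad\text{for every agent }i.$$

*(ii) For $0\le u_1<u_2<u^*$ and $\varepsilon>0$, with probability tending to one,*

$$\frac1{(u_2-u_1)T}\int_{u_1T}^{u_2T}\operatorname{osc}(p(t))^2dt\ge\operatorname{osc}(\bar p)^2-\varepsilon.$$

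*Proof.* *Case 1: $\nu<0$ or (W+).* Here $u^*=0$, so only (i) needs proof. With probability tending to one, $\Psi(0)-\ell(t)\in[\Lambda uT/2,2\Lambda T]$ for all $t\in[uT,T]$. At each such $t$, we then have $\Gamma(0,\ell(T))\in[cT,CT]$ with conditional $\mathbb Q$-probability at least $1-e^{-cT}$.

The weights in (3) are proportional to $\omega_j\exp(-\alpha_jx_je^{rT}-\alpha_j\Gamma)$. In this range of $\Gamma$, every agent with $\alpha_j\ne\alpha_{i^*}$ has weight at most $e^{-cT}$. Hence $|p^0(t)-\bar p_{i^*}|\le e^{-cT}$ on $[uT,T]$. Lemma 3 with $s=0$ proves (i).

*Case 2: (W0) and $\nu\ge0$.* Now $\alpha_{i^*}=a$. Let $\tau_1$ and $\tau_2$ be the first times at which $R\le T^3$ and $R\le T$, respectively. Since

$$\log R(t)=\ell(0)-\lambda^\top W(t)-(\nu+\Lambda)(t-u^*T),$$

both $\tau_1/T$ and $\tau_2/T$ tend to $u^*$ in probability, and $\mathbb E(\tau_2-\tau_1)\le C\log T$.

*Step 1: the shares before $\tau_2$.* Suppose $R\ge\eta$ on $[\tau,\tau')$, and divide this interval into consecutive pieces of length at most one. On each piece, the conditional density of $\mathbb P$ with respect to $\mathbb Q$ has second moment at most $e^\Lambda$. Applying Cauchy–Schwarz and (13) to each piece gives

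$$\mathbb E|q(\tau')-q(\tau)|\le CT^{1/4}\eta^{-1/2}\big(1+\mathbb E(\tau'-\tau)\big).\tag{22}$$

Use this on $[0,\tau_1)$ with $\eta=T^3$ and on $[\tau_1,\tau_2)$ with $\eta=T$. It follows that $q(\tau_2)-q(0)\to0$ in probability.

By Lemma 4, for each $T$ we can choose $i$ with $\alpha_i=a$ and $q_i(0)\ge c$. Then (9) gives $d_i(\tau_2)\le C\sqrt T$ with probability tending to one.

*Step 2: the gains after $\tau_2$.* By (14),

$$\mathbb E\int_{\tau_2}^Te^{\varrho r(t-\tau_2)}\operatorname{osc}(p)^2dt\le CT^{3/2}.$$

Here $\varrho r\ge\Lambda/2>0$. Doob's inequality for the martingale parts and the weighted Cauchy–Schwarz inequality for the drifts give

$$\mathbb E\sup_{t\ge\tau_2}\operatorname{osc}(G(t)-G(\tau_2))^2\le CT^{3/2}.$$

The oscillation is thus at most $T^{4/5}$ for all $t\ge\tau_2$, with probability tending to one.

*Step 3: proof of (i).* Put $s=uT$. We work on the event that the bounds of Steps 1 and 2 hold at $\tau_2$ and $s$, and that $\tau_2<s$. This event is determined by time $s$ and has probability tending to one. Define

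$$z=\Gamma(G(s),\ell(T)),\qquad g=G_i(s)-G_i(\tau_2)+z,\qquad\zeta=\ell(\tau_2)-\ell(T).$$

By (20), the logarithm of agent $j$'s weight in (3) is

$$h_j(G_j(s)+z)-\ell(T)=\zeta-\alpha_jd_j(\tau_2)-\alpha_jg+O(T^{4/5}).$$

For $j=i$, it is nonpositive, so $ag\ge\zeta-CT^{4/5}$. For $\alpha_j>a$, it is therefore at most $-(\alpha_j/a-1)\zeta+CT^{4/5}$.

With probability tending to one, $\ell(\tau_2)-\ell(t)\ge\Lambda(u-u^*)T/2$ for all $t\ge s$. At each such $t$, we have $\zeta\ge\Lambda(u-u^*)T/4$ with conditional $\mathbb Q$-probability at least $1-e^{-cT}$. By (3), $|p^s(t)-\lambda/a|\le e^{-cT}$ on $[s,T]$. Lemma 3 proves (i).

*Step 4: proof of (ii).* Here $\nu>0$. By Lemma 4, choose agents $i,j$ with $\alpha_i=a$, $\alpha_j=b$, and initial shares at least $c$. For $u<u^*$, apply (22) on $[0,\tau_1\wedge uT)$. Together with (9), it gives $d_i(uT)+d_j(uT)\le C\sqrt T$ with probability tending to one. By (20),

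$$G_i(uT)/T\to\Lambda u/a,\qquad G_j(uT)/T\to\Lambda u/b$$

in probability. Put $V=\int_{u_1T}^{u_2T}|p_i-p_j|^2dt$. On $\{V\le CT\}$, the $dW$ part of the increment of $G_i-G_j$ is $O_{\mathbb P}(\sqrt T)$. The drift part is at most $\sqrt{\Lambda(u_2-u_1)TV}$. Hence, with probability tending to one,

$$\frac V{(u_2-u_1)T}\ge\Lambda\Big(\frac1a-\frac1b\Big)^2-\varepsilon=\operatorname{osc}(\bar p)^2-\varepsilon.\qquad∎$$

Theorem 4 separates the roles of the parameters.

*Decay rate.* Under (W0) with $a<b$, the threshold $\rho^*$ is sharp. For $\rho<\rho^*$, the decisions are on average at least as dispersed as the rational decisions until about $u^*T$. After that time, they agree up to an exponentially small error. For $\rho\ge\rho^*$, this agreement holds after any fixed positive fraction of the horizon.

*Herd coefficients and network.* Neither affects the leader or the onset fraction. With equal initial wealth, a single agent with the lowest risk aversion moves everyone to the largest rational risk exposure in the group.

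*Initial wealth.* Under (W+), the leader has the smallest initial relative risk aversion $\alpha_ix_i$. A cautious agent can therefore lead if that agent is sufficiently poor.

*Deterministic decisions.* Restricting the decisions changes the limit itself. Take (W0), $\rho=2$ and $a<b$. An equilibrium among deterministic decisions satisfies (6) for deterministic $p'$. Testing with the common decision $2\lambda/(a+b)$ gives

$$F(p)+\mathcal E(p,p)\le Ce^{-2ab\Lambda T/(a+b)^2}.$$

For such decisions, $\mathbb Ee^{-\alpha_iG_i(T)}=\exp\big(\tfrac12\int_0^T(|\lambda-\alpha_ip_i|^2-\Lambda)dt\big)$. The $p_i$ thus agree asymptotically, and

$$\Vert\lambda-\alpha_ip_i\Vert_{L^2(dt/T)}\le|\lambda|\frac{b-a}{a+b}+o(1).$$

For $\alpha_i=a$ and $\alpha_i=b$, these bounds describe two balls that in the limit touch only at $2\lambda/(a+b)$. Deterministic equilibria therefore converge in $L^2(dt/T)$ to this compromise, whereas the adapted equilibrium follows $\lambda/a$.

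## 5 Numerical Example

We evaluate the limit formulas at the parameters of [7]: $r=0.04$, $v=0.03$, $\sigma=0.17$, $\alpha_1=0.2$, $\alpha_2=0.4$, and zero initial wealth. Both agents now have positive herd coefficients. We obtain $\Lambda\approx0.0311$ and $\rho^*\approx1.61$.

| Decay rate | Onset fraction $u^*$ | Long-horizon behaviour |
|---|---|---|
| $\rho=0$ | $0.674$ | The agents disagree until about $0.674\,T$, then both hold $\bar P_1$. |
| $\rho=2$ or $4$ | $0$ | The weight of $\bar P_1$ rises from $\Phi(y^*)\approx0.39$ to $1$, where $y^*\approx-0.276$. |

For $\rho=2$, the deterministic limit instead gives $\bar P_1$ the constant weight $1/3$.

In [7], agent 2 is the leading expert. Once that expert has any positive herd coefficient, the roles reverse for sufficiently long horizons. These values are limits, and we make no claim about their accuracy at a particular horizon such as $T=50$.

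## 6 Conclusion

We solved the investment game with mutual herd behaviour over adapted decisions on strongly connected networks. For CARA agents whose initial wealths are all zero or all positive, a long horizon produces a leading expert whose rational decision everyone adopts. The leader and the onset fraction are explicit and do not depend on the network or the herd coefficients. For decay rates above the threshold, we also proved a representative agent approximation for all utilities satisfying (1).

The results concern open-loop equilibria at given asset prices. When $u^*>0$, we have not determined the individual decisions of agents with intermediate risk aversion before the onset.
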